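# Rating-Blind Explanations Can Help Efficient Judges on Samplable Tasks Exactly When Public-Key Encryption Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-guided judges learn from text that a teacher writes without seeing the human ratings. If this text is independent of the ratings given the items, any benefit it brings is computational. We determine when such a benefit exists. Consider tasks with a fixed rating scale whose items, explanations and ratings are generated by polynomial-size circuits. We prove that three statements are equivalent, each for non-uniform circuits and on infinitely many input lengths:

1. On some task, explanations improve log-likelihood by an inverse polynomial over every efficient judge that has the same ratings.
2. On some task, they improve an agreement statistic, such as Spearman's $\rho$ or Kendall's $\tau$, by a constant.
3. Public-key encryption exists.

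We then allow the teacher unlimited computation. Relative to a random oracle, its explanations can always be removed at a polynomial cost in queries. For independent items from a fixed distribution, $\ell$-bit explanations can always be distilled into a circuit of size $2^\ell$ times a polynomial. Exponential dependence on $\ell$ is necessary if exponentially secure non-interactive key exchange exists.

## 1 Introduction

Automated judges are often trained on explanations as well as ratings. In Exp-Eval (Ghari et al., 2026), a teacher comments on each item, a rating module learns to predict human scores from the comments, and an explainer is rewarded with the log-likelihood of the observed score. The teacher is never shown that score. This raises a basic question: what can its explanations add?

Two answers are possible. First, the teacher may know something about the raters that the data do not reveal. This statistical benefit is the motivation given for Exp-Eval. Second, an explanation may add no information at all, yet make the available information easier to use. The standard illustration of the second benefit is decrypting a message (Xu et al., 2020).

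This paper shows that, on efficiently samplable tasks and up to polynomial overhead, decryption is the only example. From any such task on which uninformative explanations help, we construct a public-key encryption scheme whose secret key is the explanations. The judge need not predict well, and the ratings may be very noisy. An inverse-polynomial gain in log-likelihood suffices, as does a constant gain in rank correlation.

A teacher may also be far larger than its student, so we separately study teachers with no computational limit. The main contributions are:

- **An Exact Characterization.** On samplable tasks, uninformative explanations can give either of these gains if and only if public-key encryption exists, for non-uniform circuits and on infinitely many lengths (Theorem A.1). Without such encryption, an efficient judge with no explanations reproduces the joint law of score and rating to any constant accuracy (Corollary A.2).
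- **A Limit on Unbounded Teachers.** In the random-oracle model, a teacher who knows the entire oracle but sees no ratings saves at most polynomially many queries (Theorem B.1).
- **The Cost of Distillation.** For independent items from a fixed distribution, every teacher with $\ell$-bit explanations can be replaced by an explainer of size $2^\ell$ times a polynomial (Theorem B.2). Under exponentially secure non-interactive key exchange, size $2^{\Omega(\ell)}$ is needed (Theorem B.3).

## 2 Related Work

**Explanations and privileged information.** Vapnik and Vashist (2009) introduced learning with extra information at training time. Chain-of-thought supervision can make hard classes easy (Joshi et al., 2025), but there the target itself produces the trace. Bokov et al. (2026) obtain a computational separation from label-independent features, using ElGamal-based concepts whose labels contain an encryption of the key. Closest to our question, Karchmer (2024) shows that certain superpolynomial separations between multimodal and unimodal learning imply key agreement. Theorem A.1 needs only a small gain, holds the ratings fixed, and is an equivalence with public-key encryption.

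**Encryption from weak advantages.** Deriving a key from an entropy gap goes back to Ahlswede and Csiszár (1993), and Chou et al. (2015) do so with polar codes. Holenstein and Renner (2005) amplify weak encryption when the square of the receiver's correlation exceeds the attacker's. Berman et al. (2018) build encryption from a pseudoentropy gap, decrypting by enumeration, which limits how small the gap can be. We follow this template and use the characterization of pseudoentropy by Vadhan and Zheng (2012). Haitner et al. (2018) prove that protocols with one-bit outputs are either simulatable or yield key agreement. We borrow their idea of giving a nearly optimal predictor to the honest parties.

Appendix D credits the tools used for unbounded teachers.

## 3 Evaluation with Rating-Blind Explanations

Throughout, *efficient* means computed by a non-uniform family of randomized circuits of size polynomial in a length parameter $n$. Logarithms are base 2, and $\mathrm{TV}$ denotes total variation distance.

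A **task** is a pair $(G,M)$ of efficient procedures.

- The generator $G$ outputs $(X,E)$. Here $X$ lists the training items and one test item, and $E$ lists their explanations. The items may share a hidden state, which models domain knowledge available to the teacher.
- The rating process $M$ reads $X$ and uses fresh coins, which model the raters' preferences and noise. It outputs training ratings $R$ and a test rating $r\in\{1,\dots,d\}$, where $d\ge2$ is a constant.

Thus $I(E;R,r\mid X)=0$. Write $Z=(X,R)$. A **plain judge** is an efficient function of $Z$, and an **explained judge** is an efficient function of $(Z,E)$. An explained judge may run any efficient pipeline, including fine-tuning, reinforcement learning and refitting.

A judge outputs either a forecast or a score.

- A *forecast* is a distribution $\pi$ on ratings. Its loss is $\mathcal L=\mathbb E[-\log\pi(r)]$, the negative of the expected log-likelihood reward of Exp-Eval.
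- A *score* $A$ is a real number from a set of polynomial size. It is evaluated by an **agreement statistic**, meaning a function of the law of $(A,r)$ that is uniformly continuous in $\mathrm{TV}$.

Accuracy is an agreement statistic. So are the population rank correlations without tie correction,

$$\tau=\mathbb E[\operatorname{sgn}(A-A_1)\operatorname{sgn}(r-r_1)],\qquad \rho=3\,\mathbb E[\operatorname{sgn}(A-A_1)\operatorname{sgn}(r-r_2)],$$

where $(A_1,r_1)$ and $(A_2,r_2)$ are independent copies of $(A,r)$.

Let $\mathcal I$ be an infinite set of lengths, and let "almost all" mean all but finitely many. An explained judge has **gain $\gamma$ on $\mathcal I$** if it outperforms each plain judge by at least $\gamma(n)$ for almost all $n\in\mathcal I$.

An efficient public-key encryption scheme for one bit is **secure on $\mathcal I$** if two conditions hold:

- Decryption fails with probability at most $2^{-n}$ for almost all $n\in\mathcal I$.
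- For every efficient attacker and every $c$, the attacker, given the public key, distinguishes encryptions of 0 and 1 with advantage at most $n^{-c}$ for almost all $n\in\mathcal I$.

### 3.1 Learning from Explanations

A task already has the shape of an encryption scheme. The receiver publishes the items and keeps the explanations. The sender plays the raters, publishes $R$, and keeps $r$. A gain in log-likelihood means that the receiver is less uncertain about $r$ than any efficient observer. Over many repetitions, the sender can send just enough check bits to remove the receiver's uncertainty, while an observer's uncertainty remains.

A gain in rank correlation needs a further step, because a judge may rank better than every plain judge and still have worse log-likelihood. We therefore combine its score with a nearly optimal plain forecast. If the score adds nothing to that forecast, a plain judge can imitate it. Otherwise, the combination has a gain in log-likelihood. Appendix A states the resulting equivalence.

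### 3.2 Explanations from an Unbounded Teacher

If the teacher is inefficient, the scheme above has inefficient key generation. One might hope that such a teacher could overcome even unstructured hardness. We model unstructured hardness by a random function that the raters and the judge can query, and that the teacher knows in full. Theorem B.1 shows that a plain judge can rehearse the task polynomially many times and then invent explanations that work almost as well.

### 3.3 Distilling Explanations

Suppose now that the items are independent draws from a fixed distribution and are explained one at a time. Guessing $\ell$-bit explanations for $m$ items would cost $2^{\ell m}$. Theorem B.2 reduces this to $2^\ell$ times a polynomial, with one explainer serving all small raters and learners. That explainer is an exponential tilt by a sum of rewards, the same form as an optimal KL-regularized policy. Theorem B.3 gives the conditional lower bound.

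## 4 Conclusion

On samplable tasks, explanations that carry no information about the ratings can improve on every efficient judge only by serving as the secret key of a cryptosystem. For unbounded teachers, the benefit is at most polynomial in the random-oracle model, and at most exponential in the explanation length for independent items. These results suggest that gains seen in practice come from knowledge that the teacher shares with the raters, or from polynomial savings in computation.

## A Analysis of the Gain from Explanations

The following theorem uses the tasks and the non-uniform notions of Section 3.

**Theorem A.1.** *The following are equivalent.*

1. *Some public-key encryption scheme is secure on an infinite set.*
2. *For some task and some constant $c$, an explained judge has gain $n^{-c}$ in log-loss on an infinite set.*
3. *For some task and some agreement statistic, an explained judge has a positive constant gain on an infinite set.*
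4. *There are an infinite set $\mathcal I$ and a task with binary ratings and one explanation bit per item, with two properties. A judge that uses only the training explanations errs with probability $2^{-\Omega(n)}$ on $\mathcal I$. For every plain judge and almost all $n\in\mathcal I$, the law of $(A,r)$ is within $1/n$ in $\mathrm{TV}$ of the law of $A$ paired with an independent uniform bit.*

*The implications $2\Rightarrow1$ and $1\Rightarrow4$ preserve the set of lengths.*

In statement 4, the explained judge has accuracy $1-o(1)$, $\tau=1/2-o(1)$ and $\rho=3/4-o(1)$. Every plain judge is within $o(1)$ of chance in all three. The equivalence therefore also holds when the statistic in statement 3 is fixed to be any one of them.

**Corollary A.2.** *Suppose no public-key encryption scheme is secure on an infinite set. Fix a task and an explained judge.*

- *If it outputs a forecast with loss $\mathcal L$, then for every $c$ some plain judge has loss at most $\mathcal L+n^{-c}$ for all large $n$.*
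- *If it outputs a score $A$, then for every constant $\epsilon>0$ some plain judge outputs $A'$ with $\mathrm{TV}((A,r),(A',r))\le\epsilon$ for all large $n$.*

The plain judge uses no additional ratings. Both results are proved in Appendix C.1.

## B Unbounded Teachers

The first theorem counts oracle queries only. In it, $r$ and $A$ may be arbitrary strings, such as the ratings and scores of a whole test set.

**Theorem B.1.** *Let $\mathcal O$ be a uniformly random function between finite sets. Let $(X,E)$ be a string of $S\ge1$ bits that depends arbitrarily on $\mathcal O$. Let*

$$(R,r)=M^{\mathcal O}(X),\qquad A=J^{\mathcal O}(X,R,E),$$

*where $M$ and $J$ use fresh coins and make at most $q\ge1$ queries in total. For every $\epsilon\in(0,1)$, there is an algorithm that receives only $(X,R)$, makes $O(Sq(S+q)/\epsilon^4)$ queries, and outputs $A'$ with*

$$\mathrm{TV}\big((X,R,r,A),(X,R,r,A')\big)\le\epsilon .$$

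The next two theorems involve no oracle. Fix a distribution $D$ on items of length $\mathrm{poly}(n)$. A *teacher* is any conditional distribution $T(\cdot\mid x)$ on $\{0,1\}^\ell$.

An *$(s,m)$-experiment* consists of three randomized circuits of size at most $s$: a rater, a learner and a test. It draws $m+1$ independent items from $D$, and explains and rates each independently. The learner receives everything except the last rating. The test then accepts or rejects the pair formed by the learner's output and the last rating.

**Theorem B.2.** *For all $D,T,s,m$ and $\epsilon\in(0,1)$, there is a randomized circuit $\hat T$ of size $2^\ell\,\mathrm{poly}(n,s,m,\ell,1/\epsilon)$ such that replacing $T$ by $\hat T$ changes the acceptance probability of every $(s,m)$-experiment by at most $\epsilon$.*

In this setting, explanations of $O(\log n)$ bits therefore give no superpolynomial advantage, whoever writes them. The one-bit explanations of Theorem A.1 escape this bound because their items share a hidden state.

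A *non-interactive key exchange* efficiently samples pairs consisting of a public key and an $n$-bit secret. For any two pairs $(a,\alpha)$ and $(b,\beta)$, a bit $\kappa(a,b)$ is efficiently computable from both public keys and either secret. The exchange is *$t$-secure* if, for independent pairs, no circuit of size $t$ distinguishes $(a,b,\kappa(a,b))$ from $(a,b,\text{uniform bit})$ with advantage above $1/t$. Diffie–Hellman with a hard-core bit is the usual candidate.

**Theorem B.3.** *Given a $t$-secure non-interactive key exchange, for all large $n$ there are a distribution $D$, a teacher with $\ell=n$, and a class of efficient Boolean raters with the following properties.*

1. *For each $\epsilon\in[2^{-n/2},1)$, a learner of size $\mathrm{poly}(n,1/\epsilon)$ that uses only training explanations errs with probability at most $\epsilon$ for every rater in the class.*
2. *For a suitably distributed rater from the class, every learner of size at most $t-(m+1)\,\mathrm{poly}(n)$ that has $m$ rated items and no explanations errs with probability at least $\frac12-\frac1n-\frac{n(m+1)}t$.*

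If $t=2^{\Omega(n)}$, the factor $2^\ell$ in Theorem B.2 cannot be replaced by $2^{o(\ell)}$. Otherwise the learner in part 1, supplied with explanations from $\hat T$, would contradict part 2. The proofs are in Appendices C.2–C.4.

## C Proofs

### C.1 Proof of Theorem A.1

We begin with a remark on rounding. Round each coordinate of a forecast $\pi$ up to a multiple of $\delta/(2d)$, and call the result $Y$. It takes at most $(2d/\delta+2)^d$ values. Normalizing $Y$ gives a forecast that is at least $\pi/(1+\delta/2)$ in every coordinate, so

$$H(r\mid Y)\le\mathcal L(\pi)+\delta.\tag{1}$$

We use two published results.

**Polar coding** (Arıkan, 2010; Guruswami and Velingker, 2015; in channel form, Mondelli et al., 2016). There is an absolute constant $c_0$ with the following property. Let $B$ be a bit jointly distributed with $Y\in\mathcal Y$, let $0<\delta<1/2$, and let $N\ge\delta^{-c_0}$ be a power of two. Then there are circuits $\mathrm{Syn}$ and $\mathrm{Rec}$ of size $\mathrm{poly}(N,|\mathcal Y|)$ such that $\mathrm{Syn}$ outputs at most $N(H(B\mid Y)+\delta)$ bits and, for $N$ independent copies,

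$$\Pr[\mathrm{Rec}(\mathrm{Syn}(B^N),Y^N)=B^N]\ge 3/4 .$$

**Leftover hashing** (Dodis et al., 2008). Suppose no function of $W$ guesses $v\in\{0,1\}^N$ with probability above $p$, and let $u\in\{0,1\}^N$ be independent and uniform. Then $(W,u,\langle u,v\rangle\bmod 2)$ is within $\sqrt p$ in $\mathrm{TV}$ of $(W,u,\text{uniform bit})$.

The next lemma is the one-bit case of a theorem of Vadhan and Zheng (2012). We include a short proof.

**Lemma C.1.** *Let $B$ be a bit jointly distributed with a string $W$, let $s$ be at least the length of $W$, and let $\epsilon,\delta\in(0,1)$. There is a bit $\tilde B$, jointly distributed with $W$, such that:*

- *no circuit of size $s$ distinguishes $(W,B)$ from $(W,\tilde B)$ with advantage above $\epsilon$;*
- *some circuit of size $\mathrm{poly}(s,1/\epsilon,1/\delta)$ forecasts $B$ from $W$ with loss at most $H(\tilde B\mid W)+\delta$.*

*Proof.* For each Boolean circuit $C$ of size at most $s$, let $\phi_C(w)=C(w,1)-C(w,0)$. For $g=\sum_C\lambda_C\phi_C$, the forecast $p=2^g/(1+2^g)$ has loss

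$$\mathcal L(g)=\mathbb E[\log(1+2^g)-Bg].$$

Choose $\lambda$ to minimize $\mathcal L(g)+\epsilon\|\lambda\|_1$. Since $\mathcal L(0)=1$, we have $\|\lambda\|_1\le1/\epsilon$. The optimality conditions give

$$|\mathbb E[(B-p)\phi_C]|\le\epsilon\ \text{ for all }C,\qquad \mathbb E[(B-p)g]=\epsilon\|\lambda\|_1\ge0.\tag{2}$$

Let $\tilde B=1$ with probability $p(W)$. The first part of (2) is the claimed indistinguishability. The second part gives

$$H(\tilde B\mid W)=\mathbb E[\log(1+2^g)-pg]\ge\mathcal L(g).$$

Sample $k=\lceil4/(\epsilon\delta)^2\rceil$ circuits with probabilities proportional to $|\lambda_C|$. Let $\hat g$ be the average of the corresponding functions $\|\lambda\|_1\operatorname{sgn}(\lambda_C)\phi_C$, or $0$ if $\lambda=0$. By a variance bound, some sample satisfies $\mathbb E|g-\hat g|\le\|\lambda\|_1/\sqrt k\le\delta/2$. The loss is 1-Lipschitz in $g$, so $\mathcal L(\hat g)\le\mathcal L(g)+\delta/2$. Finally, $\hat g$ takes at most $2k+1$ values, so its forecast can be tabulated at an extra loss of $\delta/2$. ∎

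**Proof of $2\Rightarrow1$.** Suppose the gain is $n^{-c}$ on $\mathcal I$, where we may assume $c\ge0$.

*Reduction to one bit.* Write $r$ with $b=\lceil\log d\rceil$ bits and choose a uniform position $i$. Let $B$ be the $i$-th bit, and let $W$ consist of $Z$, $i$ and the preceding bits. By the chain rule, the explained judge yields a forecast of $B$ with loss $a=\mathcal L/b$. Conversely, multiplying forecasts of the successive bits turns a forecaster of $B$ from $W$ into a plain judge with at most $b$ times its loss.

Set $\delta=n^{-c}/(10b)$. Then each efficient forecaster of $B$ from $W$ has loss at least

$$a+10\delta\quad\text{for almost all }n\in\mathcal I.\tag{3}$$

Let $Y$ be the rounded explained forecast of $B$. By (1), $H(B\mid Y)\le a+\delta$. Let $N$ be the least power of two with $N\ge\max\{\delta^{-c_0},n\delta^{-2}\}$, and take the polar code for $(B,Y)$. Its syndrome has at most $N(a+2\delta)$ bits.

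*The scheme.*

- Key generation runs $G$ independently $N$ times. The public key is $X^N$ and the secret key is $E^N$.
- To encrypt a bit $\mu$, run $M$ independently on each $X_j$ and form $(W_j,B_j)$. Choose a uniform $u\in\{0,1\}^N$ and send
$$W^N,\quad \mathrm{Syn}(B^N),\quad u,\quad\langle u,B^N\rangle\oplus\mu .$$
- To decrypt, compute each $Y_j$ from $(W_j,E_j)$, recover $B^N$ with $\mathrm{Rec}$, and remove the mask.

The scheme is efficient and decrypts correctly with probability at least $3/4$.

*Security.* Fix an efficient attacker and an inverse polynomial $\eta$. Once its coins, $u$, $\mu$ and all but one pair $(W_j,B_j)$ are fixed, its decision is a circuit in the remaining pair. Let $s$ be a polynomial bound on the size of this circuit.

Apply Lemma C.1 with this $s$ and $\epsilon=\eta/(4N)$. Replace the $N$ pairs one at a time by independent copies of $(W,\tilde B)$. For each $\mu$, the acceptance probability changes by at most $\eta/4$. By (3) and the lemma, $H(\tilde B\mid W)\ge a+9\delta$ for almost all $n\in\mathcal I$.

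Let $\xi_j=-\log\Pr[\tilde B_j\mid W_j]$. These variables are independent and nonnegative, and $\mathbb E\xi_j^2\le2\max_{0<p\le1}p\log^2p<3$. The Chernoff method with $e^{-x}\le1-x+x^2/2$ gives

$$\Pr\Big[\sum_j\xi_j<N(a+8\delta)\Big]\le e^{-N\delta^2/6}\le e^{-n/6}.$$

Outside this event, $\tilde B^N$ has conditional probability at most $2^{-N(a+8\delta)}$ given $W^N$. There are at most $2^{N(a+2\delta)}$ syndromes. Hence no function of $W^N$ and the syndrome guesses $\tilde B^N$ with probability above

$$e^{-n/6}+2^{-6\delta N}=2^{-\Omega(n)}.$$

By leftover hashing, the mask is $2^{-\Omega(n)}$-close to uniform given the rest of the attacker's view. The attacker's advantage against the real scheme is therefore at most $\eta/2+2^{-\Omega(n)}\le\eta$ for almost all $n\in\mathcal I$.

Finally, encrypt under $O(n)$ independent keys and decrypt by majority. This lowers the error to $2^{-n}$, and a hybrid argument preserves security. ∎

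**Lemma C.2.** *Let an explained judge output a score $A$, and let $\epsilon>0$ be constant. Suppose the score $A'$ of each plain judge satisfies $\mathrm{TV}((A,r),(A',r))>\epsilon$ for almost all $n\in\mathcal I$. Then some explained judge has gain $\epsilon^2$ in log-loss on an infinite subset of $\mathcal I$.*

*Proof.* Let $L_n(c)$ be the infimum of the losses of plain circuits of size at most $n^c$. Define

$$L^*=\inf_c\ \liminf_{n\in\mathcal I}L_n(c)\in[0,\log d],\qquad\delta=\epsilon^2/4 .$$

Each plain judge has loss at least $L^*-\delta$ for almost all $n\in\mathcal I$. Some plain judge has loss below $L^*+\delta$ on an infinite set $\mathcal I'\subseteq\mathcal I$. Let $Y$ be its rounded forecast. By (1), $H(r\mid Y)\le L^*+2\delta$ on $\mathcal I'$.

The pair $(A,Y)$ takes polynomially many values. The conditional laws of $A$ given $Y$, and of $r$ given $(A,Y)$, can therefore be stored in a circuit to exponentially small error.

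Consider the plain judge that computes $Y$ and samples $A'$ from the law of $A$ given $Y$. Pinsker's inequality gives

$$\mathrm{TV}((A,r),(A',r))\le\sqrt{\tfrac{\ln2}{2}\,I(A;r\mid Y)}+o(1).$$

The hypothesis thus forces $I(A;r\mid Y)\ge2\epsilon^2$ for almost all $n\in\mathcal I'$.

Now consider the explained judge that computes $(A,Y)$ and forecasts the law of $r$ given $(A,Y)$. For almost all $n\in\mathcal I'$, its loss is at most

$$H(r\mid Y)-I(A;r\mid Y)+o(1)\le L^*+2\delta-2\epsilon^2+o(1)\le(L^*-\delta)-\epsilon^2 .\qquad∎$$

**Proof of $3\Rightarrow2$.** By uniform continuity, a constant gain in an agreement statistic implies the hypothesis of Lemma C.2 for some constant $\epsilon>0$. ∎

**Proof of $1\Rightarrow4$.** Encryption secure on $\mathcal I$ yields a pseudorandom function family $F_K:\{0,1\}^n\to\{0,1\}$ secure on $\mathcal I$ (Impagliazzo and Luby, 1989; Håstad et al., 1999; Goldreich et al., 1986).

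The generator draws one key pair $(pk,sk)$, and then $m+1$ independent items $(pk,\theta,i,j,z)$. The flag $\theta$ equals 1 with a fixed probability in $[1/(2n),1/n]$. The indices $i,j$ and the string $z\in\{0,1\}^n$ are uniform. The explanation is the $i$-th bit of $sk$.

The rating process draws $K$ and computes one bitwise encryption $C$ of $K$ under $pk$. An item is rated with the $j$-th bit of $C$ if $\theta=1$, and with $F_K(z)$ otherwise.

For a large enough polynomial $m$, the training data reveal every bit of $sk$ and of $C$, except with probability $2^{-n}$. The explained judge then decrypts $K$ and computes the test rating.

For a plain judge, first replace $C$ by an encryption of zeros, and then replace $F_K$ by a random function. Each step changes the acceptance probability of any efficient test of $(Z,r)$ negligibly on $\mathcal I$. After both steps, $r$ is uniform given $Z$ unless the test item has $\theta=1$ or repeats an earlier $z$. So no efficient test distinguishes $(Z,r)$ from $(Z,\text{uniform bit})$ with advantage above $1/(2n)$ plus a negligible term.

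A score takes polynomially many values, so the optimal test of $(A,r)$ is a polynomial-size table. This gives the bound in $\mathrm{TV}$. ∎

**Proof of $4\Rightarrow3$.** Use accuracy as the statistic. This closes the cycle $1\Rightarrow4\Rightarrow3\Rightarrow2\Rightarrow1$. ∎

**Proof of Corollary A.2.** Suppose one of the conclusions fails. Then, for each integer $k$, there are infinitely many lengths at which no plain circuit of size at most $n^k$ achieves it. Choose such a length $n_k$ for each $k$, with $n_1<n_2<\cdots$. Each plain judge fails at almost all of these lengths. For forecasts, this is statement 2 of Theorem A.1. For scores, it is the hypothesis of Lemma C.2. In both cases some encryption scheme is secure on an infinite set, a contradiction. ∎

### C.2 Proof of Theorem B.1

For a partial function $V$, let $V\triangleright\mathcal O$ be the function that agrees with $V$ on its domain and with $\mathcal O$ elsewhere. Let $\mathcal F$ be a fresh uniformly random function.

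**Lemma C.3.** *Consider a procedure that knows $(X,E)$, uses fresh coins, and queries $\mathcal O$ in stages. Condition on everything it has seen before stage $i$, including the answers $V$ received so far. Let $\Delta_i$ be the $\mathrm{TV}$ distance between the transcripts of stage $i$ under the oracles $\mathcal O$ and $V\triangleright\mathcal F$. Then the average of $\mathbb E\Delta_i$ over any $k$ fixed stages is at most $\sqrt{S/k}$.*

*Proof.* Compare the true experiment with one in which $\mathcal O$ is independent of $(X,E)$. By data processing, the KL divergence between the two full transcripts is at most $I(X,E;\mathcal O)\le S$. In the second experiment, the oracle given the past is distributed as $V\triangleright\mathcal F$. The chain rule and Pinsker's inequality give $\sum_i\mathbb E\Delta_i^2\le S$. The claim follows by Cauchy–Schwarz. ∎

Set $k=\lceil16S/\epsilon^2\rceil$ and $t=\lceil16(S+q)/\epsilon^2\rceil$. We define *rehearsals* by induction. Let $U_j$ consist of $X$ and the transcripts of the first $j$ rehearsals. Let $V_j$ be the answers of $\mathcal O$ recorded in $U_j$.

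*Probing.* In a thought experiment, start from $(E,U_j)$ and run a sequence of probes. Each probe is a decision tree of depth at most $q$, chosen to maximize the distance $\Delta$ of Lemma C.3 given everything seen so far. Stop after a uniformly random number of probes in $\{0,\dots,k-1\}$. Let $\sigma_j$ consist of $V_j$ and the answers to these probes. It has at most $kq$ points outside $V_j$.

*Rehearsal $j+1$* uses only $U_j$ and fresh coins:

1. Sample $(E',\sigma')$ from the conditional law of $(E,\sigma_j)$ given $U_j$. This requires no queries.
2. Run $(R,r)=M^{\mathcal O}(X)$.
3. Run $A'=J^{\sigma'\triangleright\mathcal O}(X,R,E')$.
4. Query $\mathcal O$ at every point of $\sigma'$ outside $V_j$.

*The algorithm* chooses a uniform $j\in\{0,\dots,t-1\}$ and performs $j$ rehearsals. It then performs steps 1 and 3 with the true training ratings, and outputs $A'$. It makes at most $t(k+1)q=O(Sq(S+q)/\epsilon^4)$ queries.

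We compare four laws of the items, ratings and output, with $j$ uniform throughout:

- $P_0$ is the law in the true experiment with explanations.
- $P_1$ is the law when $M$ and $J$ use the true $(X,E)$ and the oracle $\sigma_j\triangleright\mathcal F$.
- $P_2$ is the law in rehearsal $j+1$ when $\mathcal O$ is replaced by $V_j\triangleright\mathcal F$.
- $P_3$ is the law in the actual rehearsal $j+1$.

The true rating process uses coins independent of the rehearsals, so the algorithm produces exactly $P_3$.

*From $P_0$ to $P_1$.* With their coins fixed, $M$ and $J$ together form a decision tree of depth at most $q$. Its distance is at most that of the next probe. Applying Lemma C.3 to $j$ rehearsals followed by $k$ probes gives

$$\mathrm{TV}(P_0,P_1)\le\sqrt{S/k}.\tag{4}$$

*From $P_2$ to $P_3$.* Apply Lemma C.3 to $t$ rehearsals. The full transcripts underlying $P_2$ and $P_3$ are then within $\sqrt{S/t}$. In particular,

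$$\mathrm{TV}(P_2,P_3)\le\sqrt{S/t}.\tag{5}$$

*From $P_1$ to $P_2$.* Call rehearsal $j+1$ *bad* if $M$ queries a point of $\operatorname{dom}\sigma'\setminus\operatorname{dom}V_j$.

We first bound the probability of this event under the true oracle. Perform all $t$ rehearsals and one additional run of $M^{\mathcal O}(X)$ with fresh coins. By step 4, the sets $\operatorname{dom}\sigma'\setminus\operatorname{dom}V_j$ of different rehearsals are disjoint. At most $q$ of them therefore meet the queries of the additional run. For each $j$, that run has the same joint law with $(U_j,\sigma')$ as the run inside rehearsal $j+1$. So the bad event has probability at most $q/t$ in the experiment defining $P_3$. It has probability at most $q/t+\sqrt{S/t}$ in the experiment defining $P_2$.

In the latter experiment, $(U_j,E',\sigma')$ has the same law as $(U_j,E,\sigma_j)$. Since $\sigma'$ extends $V_j$, the judge uses the oracle $\sigma'\triangleright\mathcal F$. Unless the rehearsal is bad, the answers given to $M$ also agree with this oracle. Hence

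$$\mathrm{TV}(P_1,P_2)\le q/t+\sqrt{S/t}.\tag{6}$$

Adding (4), (5) and (6) gives $\mathrm{TV}(P_0,P_3)\le\epsilon/4+\epsilon/2+\epsilon^2/16\le\epsilon$. ∎

### C.3 Proof of Theorem B.2

Let $\delta=\epsilon/(2(m+1))$, and start with the uniform explainer $Q(e\mid x)=2^{-\ell}$. Suppose some Boolean circuit $\phi$ of size at most $3s$, or the complement of one, satisfies $\mathbb E_T\phi(x,e)-\mathbb E_Q\phi(x,e)>\delta$ for $x\sim D$. Then update

$$Q(e\mid x)\ \leftarrow\ \frac{Q(e\mid x)\exp(\delta\phi(x,e))}{\sum_{e'}Q(e'\mid x)\exp(\delta\phi(x,e'))}.$$

By Hoeffding's lemma, the potential $\mathbb E_xD_{\mathrm{KL}}(T(\cdot\mid x)\,\|\,Q(\cdot\mid x))$, measured in nats, falls by at least

$$\delta\,\mathbb E_T\phi-\delta\,\mathbb E_Q\phi-\delta^2/8\ge7\delta^2/8 .$$

The potential starts at no more than $\ell\ln2$ and is nonnegative. The process therefore stops after at most $\ell/\delta^2$ updates. At that point, no circuit of size $3s$ distinguishes $T$ from $Q$ on one item with advantage above $\delta$.

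The circuit $\hat T$ evaluates the chosen functions on all $2^\ell$ explanations and samples from $Q(\cdot\mid x)$ to within $\delta$ in $\mathrm{TV}$. It has the claimed size.

In any $(s,m)$-experiment, replace $T$ by $\hat T$ one item at a time. Fix all other items and explanations, together with the coins of the rater, learner and test. Acceptance is then a circuit of size at most $3s$ in the remaining pair $(x,e)$. This circuit contains neither $T$ nor $\hat T$, because the other explanations are constants. Each replacement costs at most $2\delta$, and the total is at most $\epsilon$. ∎

### C.4 Proof of Theorem B.3

*Construction.* A rater is specified by key pairs $(b_1,\beta_1),\dots,(b_n,\beta_n)$. For part 2 they are drawn independently. Set $\beta_0=0^n$.

With probability $1/n$, an item asks for a uniformly chosen bit of $(b_1,\dots,b_n)$. It is rated with that bit and explained by $0^n$.

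Otherwise, an item is a triple $(j,i,a)$. The *level* $j\in\{1,\dots,n\}$ satisfies $\Pr[j>h]=2^{-h}$ for $0\le h<n$. The index $i\in\{1,\dots,n\}$ is uniform, and $a$ is a fresh public key. The explanation is a secret $\alpha$ drawn from its conditional law given $a$. The rating is

$$\kappa(a,b_j)\oplus(\beta_{j-1})_i ,$$

which the rater computes using $\beta_j$.

*Part 1.* Let $h=\lceil\log(2/\epsilon)\rceil<n$. With $\mathrm{poly}(n,1/\epsilon)$ examples, except with probability $\epsilon/2$, the learner sees every bit of the public keys and every pair $(j,i)$ with $j\le h+1$. It uses the explanations to remove the masks $\kappa(a,b_j)$, and so obtains $\beta_1,\dots,\beta_h$. It can now rate every public-key item and every item of level at most $h$, with no explanation. The remaining items have probability at most $\epsilon/2$.

*Part 2.* Replace the masks by independent uniform bits, one item at a time. Treat level $n$ first and proceed down to level 1. This takes $n(m+1)$ steps.

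When level $j$ is treated, the ratings at level $j+1$ are already uniform, so they can be generated without $\beta_j$. A reduction can therefore use the challenge public keys as $b_j$ and as the key of the current item. It uses the challenge bit as that item's mask if the item has level $j$. It samples all other key pairs itself, and computes the other masks at level $j$ from the item secrets.

The overhead of the reduction is $(m+1)\,\mathrm{poly}(n)$, so each step changes the learner's error by at most $1/t$. After the last step, the test rating is uniform and independent of the learner's input, unless the test item asks for a public-key bit. That event has probability $1/n$, and the bound follows. ∎

## D Supplementary Related Works

**Random oracles.** The attacks on key agreement by Impagliazzo and Rudich (1989) and Barak and Mahmoody-Ghidary (2009) bound the queries of both honest parties. Theorem B.1 places no query bound on the party that produces the items and explanations. Its probing step adapts the presampling idea of Unruh (2007). We probe afresh after each rehearsal because the algorithm makes more queries than a single presampling would tolerate.

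**Simulation and key chains.** The one-item step in Theorem B.2 is the leakage simulation lemma (Jetchev and Pietrzak, 2014; Chen et al., 2018). What we add is its application to a whole training set, simultaneously for all small raters and learners. The key chain in Theorem B.3 is borrowed from leveled homomorphic encryption (Gentry, 2009). With geometrically decreasing level probabilities, it lets the learner reach any inverse-polynomial error from binary ratings, although no key is encrypted under itself.

## E Limitations

First, Theorem A.1 assumes that explanations are independent of ratings given the items. A pretrained teacher may violate this assumption by sharing knowledge with the raters. The theorem also allows polynomial overhead, so it does not compare two models of fixed sizes.

Second, the reductions are non-uniform. For general agreement statistics, they require a constant gain and yield security only on an infinite subset of the original lengths.

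Third, Theorem B.1 bounds queries and not running time.

Finally, for binary ratings on independent items from a fixed distribution, our separation uses non-interactive key exchange. We do not know whether public-key encryption alone suffices in that case.
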